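\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\chibc}{\chi^2_{BC}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hz}{\hat{z}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\pto}{\xrightarrow{p}}

\title{A short proof of the merged-block separation\\
in labeled stochastic blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block-corrected chi-square statistic measures how well a labeled
stochastic blockmodel fits a network on $n$ nodes. Almendra-Hern\'andez,
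Bakenhus, Karwa, Ogawa and Petrovi\'c base a model selection rule on a
separation: the conditional expectation of the statistic has order $n$ under
the fitted block assignment, and order at least $n^2$ after two blocks are
merged. This note gives a short proof. The first half is the variance of a
hypergeometric distribution. The second half is the analysis-of-variance
identity, and it holds for every graph in the fiber, with no moment
calculation. The second half also requires a nondegeneracy condition that is
missing from the original statement. We find the limiting constant, show that
the condition is necessary and sufficient, and deduce that under it the exact
conditional test rejects the merged model with probability tending to one.
\end{abstract}

\section{Introduction}

Once the block assignment of a stochastic blockmodel (SBM) is fixed, its fit
can be tested exactly by comparing the observed graph with the other graphs
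that share its sufficient statistics. These graphs form a \emph{fiber}.
\citet{Karwa} developed such tests for simple graphs, using a block-corrected
chi-square statistic. \citet{ABKOP}, cited below as ABKOP, extended them to
networks whose dyads carry counts or labels.

\emph{The subject of this note is the effect of using too few blocks.}
Following \citet{WangBickel}, ABKOP represent underfitting by merging two of
the $k$ blocks. Their main result on model selection has two halves. With $L$
labels, the expectation of the statistic over the $k$-block fiber is
$(L-1)k\,O_p(n)$ (their Theorem~6.4), whereas the expectation of the merged
statistic over that same fiber is $\Omega_p(n^2)$ (their Theorem~6.5). The
argument obtains one- and two-dyad probabilities from ratios of multinomial
coefficients, converts them to raw moments, substitutes case-by-case formulas
for the merged parameters, and expands the resulting rational expressions.

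\emph{The tools needed for a shorter argument are classical.}
We use the split of a sum of squares into within-group and between-group parts
\citep{Fisher} and the hypergeometric variance. Exact moments of chi-square
statistics were studied long ago; see \citet{Haldane}. Among network papers,
the closest in spirit is \citet[Section~5.1]{ZhangAmini}, who prove consistency
against underfitting for a subsampled chi-square test in the degree-corrected
Poisson model. The idea that such a statistic is driven by differences between
the aggregated connection profiles of communities is already present there.
\citet{Hu} observed, for a different statistic built from node-to-block counts,
that power can be low for planted partitions with equal blocks. The same model
is our Example~\ref{ex:planted}. No result of these papers is used in the proofs.

\emph{Contributions.}
The simplification comes from one observation: each fitted value in the
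statistic is an average of observed counts over a block, and all such averages
are constant on the fiber, both before and after merging.
Section~\ref{sec:model} recalls the model and Section~\ref{sec:stat} records
this observation. Section~\ref{sec:power} proves the two halves as
Theorems~\ref{thm:null} and~\ref{thm:merge}, with finite-sample bounds and
exact leading constants.

One correction is unavoidable. Theorem~6.5 of ABKOP, in the October 2025
version, puts no condition on the two merged blocks, and in that generality it
is false. Theorem~\ref{thm:merge} keeps the original assumptions and shows that
the expectation is $cn^2+o_p(n^2)$ for an explicit $c\ge0$. It therefore proves
the $\Omega_p(n^2)$ conclusion for every parameter value at which that
conclusion is true.

\section{The labeled blockmodel and its conditional test}\label{sec:model}

Fix integers $k\ge1$, $L\ge2$ and $N\ge1$. A block assignment $z\in[k]^n$ has
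blocks $B_i=\{u:z_u=i\}$ of sizes $n_i$. We take all $n_i\ge3$, which has
probability tending to one in the asymptotic setting below. The number of dyads
joining $B_i$ to $B_j$ is
\[
n_{ij}=\frac{n_j(n_i-\delta_{ij})}{1+\delta_{ij}}.
\]

In the \emph{labeled SBM}, every dyad $\{u,v\}$ has $N$ slots, and each slot
independently receives a label in $[L]$ according to the probability vector
$\theta_{z_uz_v}=\theta_{z_vz_u}$. The graph records the number
$g_{uv}^{(\ell)}$ of slots of $\{u,v\}$ with label $\ell$. (The calculations in
Section~6 of ABKOP have $N=1$; a general $N$ takes no extra work.) The
sufficient statistic $t=T_z(g)$ lists the total $t_{ij}^{(\ell)}$ of each label
on each block pair, and the maximum likelihood estimate is
$\hth_{ij}^{(\ell)}=t_{ij}^{(\ell)}/(Nn_{ij})$.

The fiber is $\Fcal_{z,t}=\{g:T_z(g)=t\}$. We write $\prob_{z,t}$ and
$\Ex_{z,t}$ for probability and expectation under the model with assignment
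$z$, conditioned on this fiber. The probability of a labeling of the slots
depends only on its totals. So under $\prob_{z,t}$ \emph{the labels of each
block pair are shuffled uniformly among its $Nn_{ij}$ slots, independently for
different block pairs}.

\section{The goodness-of-fit statistic}\label{sec:stat}

For a label $\ell$, a node $u$ and nonempty sets of nodes $A,C$, put
\[
m_{uC}=\sum_{v\in C\setminus\{u\}}g_{uv}^{(\ell)},
\qquad
\mu_{AC}=\frac1{|A|}\sum_{u\in A}m_{uC}.
\]
The dependence of $m$ and $\mu$ on $\ell$ is suppressed. For two blocks,
counting each dyad from its endpoints in $B_j$ gives
\begin{equation}\label{eq:mu}
\mu_{B_jB_i}=\frac{(1+\delta_{ij})\,t_{ij}^{(\ell)}}{n_j}
=N(n_i-\delta_{ij})\,\hth_{ij}^{(\ell)}.
\end{equation}
The right side is the fitted value of $m_{uB_i}$ for $u\in B_j$. The
block-corrected chi-square statistic, evaluated at the maximum likelihood
estimate, is therefore
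\begin{equation}\label{eq:stat}
\chibc(g,z)=\sum_{\ell=1}^L\ \sum_{A,C}\ \sum_{u\in A}
\frac{(m_{uC}-\mu_{AC})^2}{\mu_{AC}},
\end{equation}
where $(A,C)$ runs over ordered pairs of blocks of $z$. Here and below, terms
with $\mu_{AC}=0$ have zero numerator and are omitted. This is the form of the
statistic used in the proof of Theorem~6.4 of ABKOP. Their Section~4 uses a
slightly different form, which is covered by Remark~\ref{rmk:variant}. For
$t=T_z(g)$, the exact conditional $p$-value is
$p(z,g)=\prob_{z,t}\big(\chibc(G,z)\ge\chibc(g,z)\big)$.

The quantity $|A|\,\mu_{AC}$ is additive over disjoint unions in both $A$ and
$C$. By \eqref{eq:mu},
\begin{equation}\label{eq:const}
\text{$\mu_{AC}$ is constant on $\Fcal_{z,t}$ whenever $A$ and $C$ are unions
of blocks of $z$.}
\end{equation}

\section{Asymptotic power after merging two blocks}\label{sec:power}

Let $\hz$ be a $k$-block assignment estimated from the observed graph. From now
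on $B_i$, $n_i$, $t$ and $\hth$ refer to $\hz$. As in ABKOP, the pair $(\hz,t)$
is held fixed inside $\Ex_{\hz,t}$, and stochastic orders refer to the
randomness of this pair as $n\to\infty$. The notation $X_n=\Omega_p(n^2)$ means
$n^2/X_n=O_p(1)$. The asymptotic statements use the two assumptions of ABKOP:
\begin{equation}\label{eq:assume}
n_i/n\pto\pi_i>0
\quad\text{and}\quad
\hth_{ij}^{(\ell)}\pto\theta_{ij}^{(\ell)}>0
\qquad\text{for all }i,j,\ell.
\end{equation}

The only distributional fact required is the following, and it plays no part in
the lower bound for the merged statistic.

\begin{lemma}\label{lem:hyper}
Let $u\in B_j$, $d=N(n_i-\delta_{ij})$ and $D=Nn_{ij}$. Under $\prob_{\hz,t}$,
\[
\Ex\, m_{uB_i}=\mu_{B_jB_i},
\qquad
\Var m_{uB_i}=\mu_{B_jB_i}\big(1-\hth_{ij}^{(\ell)}\big)\frac{D-d}{D-1}.
\]
If $C$ is a union of blocks, then $m_{uC}$ has mean $\mu_{B_jC}$ and variance
at most $\mu_{B_jC}$.
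\end{lemma}

\begin{proof}
The variable $m_{uB_i}$ counts the label $\ell$ in $d$ out of $D$ shuffled
slots, so it is hypergeometric. Explicitly, the $D$ slot indicators have mean
$q=\hth_{ij}^{(\ell)}$, are exchangeable and have constant sum, so any two have
covariance $-q(1-q)/(D-1)$. A sum of $d$ of them has mean $dq=\mu_{B_jB_i}$ and
variance $dq(1-q)\big(1-\frac{d-1}{D-1}\big)$. For the last claim, add the
independent counts $m_{uB_i}$ over $B_i\subseteq C$.
\end{proof}

The first half of the separation follows at once.

\begin{thm}\label{thm:null}
On every fiber,
\[
\Ex_{\hz,t}\,\chibc(G,\hz)\le(L-1)kn.
\]
If all $\hth_{ij}^{(\ell)}$ are positive, the expectation is also at least
$(L-1)k(n-k-1)$. Under \eqref{eq:assume} it thus equals $(L-1)kn+O_p(1)$.
\end{thm}

\begin{proof}
Fix $u\in B_j$ and a block $B_i$. Since
$\sum_\ell(1-\hth_{ij}^{(\ell)})=L-1$, Lemma~\ref{lem:hyper} shows that the
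corresponding terms of \eqref{eq:stat} have total expectation at most
$(L-1)\frac{D-d}{D-1}$, with equality if no term is omitted. The fraction lies
between $1-d/D=1-(1+\delta_{ij})/n_j$ and $1$. Sum over the $kn$ pairs $(u,i)$.
\end{proof}

Now let $k\ge2$, and let $\tz$ be the assignment with blocks
$B_1,\dots,B_{k-2}$ and $M=B_{k-1}\cup B_k$. For $a\in\{k-1,k\}$ and a block
$C$ of $\tz$, define the limiting profile of $B_a$ towards $C$, and the average
of the two profiles, by
\[
\rho_{aC}=\sum_{b:\,B_b\subseteq C}\pi_b\,\theta_{ab},
\qquad
\bar\rho_C=\frac{\pi_{k-1}\,\rho_{k-1,C}+\pi_k\,\rho_{kC}}{\pi_{k-1}+\pi_k}.
\]
These are vectors with $L$ positive entries. Put
\[
c=N\sum_{\ell=1}^L\sum_C\sum_{a=k-1}^{k}
\pi_a\,\frac{\big(\rho_{aC}^{(\ell)}-\bar\rho_C^{(\ell)}\big)^2}
{\bar\rho_C^{(\ell)}}.
\]
Then $c>0$ exactly when $\rho_{k-1,C}\ne\rho_{kC}$ for some $C$, that is, when
\begin{equation}\label{eq:sep}
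\begin{gathered}
\theta_{k-1,i}\ne\theta_{k,i}\ \text{ for some } i\le k-2,\quad\text{or}\\
\pi_{k-1}\theta_{k-1,k-1}+\pi_k\theta_{k-1,k}\ \ne\
\pi_{k-1}\theta_{k,k-1}+\pi_k\theta_{k,k}.
\end{gathered}
\end{equation}

\begin{thm}\label{thm:merge}
There is a number $S=S(\hz,t)\ge0$ such that
\begin{enumerate}
\item[(i)] $\chibc(g,\tz)\ge S$ for every $g\in\Fcal_{\hz,t}$;
\item[(ii)] $S/n^2\pto c$ under \eqref{eq:assume};
\item[(iii)] $\Ex_{\hz,t}\,\chibc(G,\tz)\le S+L(k-1)n$.
\end{enumerate}
Consequently, under \eqref{eq:assume},
\[
\Ex_{\hz,t}\,\chibc(G,\tz)=cn^2+o_p(n^2),
\]
and this is $\Omega_p(n^2)$ if and only if \eqref{eq:sep} holds.
\end{thm}

\begin{proof}
Let $A,C$ run over the blocks of $\tz$ and $B$ over the blocks of $\hz$. For
$u\in B\subseteq A$, write $m_{uC}-\mu_{AC}$ as
$(m_{uC}-\mu_{BC})+(\mu_{BC}-\mu_{AC})$. The first bracket sums to zero over
$u\in B$, so
\begin{equation}\label{eq:anova}
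\chibc(g,\tz)=
\underbrace{\sum_{\ell,A,C}\,\sum_{B\subseteq A}\,\sum_{u\in B}
\frac{(m_{uC}-\mu_{BC})^2}{\mu_{AC}}}_{W(g)}
+\underbrace{\sum_{\ell,A,C}\,\sum_{B\subseteq A}
|B|\,\frac{(\mu_{BC}-\mu_{AC})^2}{\mu_{AC}}}_{S}.
\end{equation}

(i) We have $W\ge0$, and $S$ is constant on the fiber by \eqref{eq:const}.

(ii) Only $A=M$ contributes to $S$, since otherwise $B=A$. By \eqref{eq:mu} and
\eqref{eq:assume}, for $a\in\{k-1,k\}$ we have $|B_a|/n\pto\pi_a$ and
$\mu_{B_aC}/n\pto N\rho_{aC}^{(\ell)}$. Averaging over the two blocks gives
$\mu_{MC}/n\pto N\bar\rho_C^{(\ell)}>0$. Hence $S/n^2$ converges to $c$ term by
term.

(iii) By Lemma~\ref{lem:hyper}, each numerator in $W$ has expectation at most
$\mu_{BC}$. The denominators are constant on the fiber, and
$\sum_{B\subseteq A}|B|\,\mu_{BC}=|A|\,\mu_{AC}$. Therefore
$\Ex_{\hz,t}W\le\sum_{\ell,A,C}|A|=L(k-1)n$.
\end{proof}

The $\Omega_p(n^2)$ bound uses only (i) and (ii), so it holds for any
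distribution on the fiber. In particular it applies to the observed graph,
which turns the separation into a statement about power.

\begin{cor}\label{cor:power}
If $S>0$, then $p(\tz,g)\le(L-1)(k-1)n/S$ for every $g\in\Fcal_{\hz,t}$. Under
\eqref{eq:assume} and \eqref{eq:sep}, the $p$-value of the merged model is thus
$O_p(1/n)$, and the exact test at any fixed positive level rejects with
probability tending to one.
\end{cor}

\begin{proof}
Theorem~\ref{thm:null}, applied to $\tz$ and its own fiber, bounds the mean of
the reference distribution by $(L-1)(k-1)n$. The observed value is at least
$S$. Apply Markov's inequality.
\end{proof}

Condition \eqref{eq:sep} can fail even when all rows of $\theta$ are distinct.

\begin{ex}[Planted partition]\label{ex:planted}
Take $k\ge2$ blocks whose sizes differ by at most one. Let $\theta_{ii}=\alpha$
and $\theta_{ij}=\beta$ for $i\ne j$, where $\alpha\ne\beta$ are positive
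probability vectors, and let $\hz$ be the true assignment. Then
$\hth-\theta=O_p(1/n)$ by Chebyshev's inequality, so \eqref{eq:assume} holds,
while \eqref{eq:sep} fails. Moreover, \eqref{eq:mu} gives
$\mu_{B_{k-1}C}-\mu_{B_kC}=O_p(1)$ for every block $C$ of $\tz$, and $\mu_{MC}$
has order $n$. Hence $S=O_p(1)$, and by Theorem~\ref{thm:merge}(iii) the merged
statistic has expectation $O_p(n)$.

This contradicts the unrestricted form of Theorem~6.5 of ABKOP. In its proof, a
term $-n_i\hth_{i,k-1}^{(\ell)}$ is lost when
$-2n_i\hth_{i,k-1}^{(\ell)}+n_i\tilde\theta_{i,k-1}^{(\ell)}$ is simplified,
where $\tilde\theta$ is the merged estimate. Summed over $u\in B_{k-1}$, the
lost term has order $n^2$.
\end{ex}

\begin{rmk}[The other form of the statistic]\label{rmk:variant}
Section~4 of ABKOP has $n_i$ in place of $n_i-\delta_{ij}$ in the fitted value,
and sums only over $\ell<L$. Neither change affects the separation.

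The first change concerns only $A=C$, and multiplies $\mu_{AA}$ by
$|A|/(|A|-1)$. Because $\mu_{AA}$ is the average of the counts $m_{uA}$ over
$A$, the innermost sum $X$ in \eqref{eq:stat} becomes
$(1-1/|A|)X+\mu_{AA}/(|A|-1)$. The added term lies in $[0,N]$, so the leading
terms in both theorems are unchanged.

The second change can only decrease the statistic, so the upper bound of
Theorem~\ref{thm:null} persists. The proof of Theorem~\ref{thm:merge} works one
label at a time and now yields $c$ without its $\ell=L$ terms. This constant is
still positive exactly under \eqref{eq:sep}: the entries of
$\rho_{k-1,C}-\rho_{kC}$ sum to zero, so the last entry cannot be the only
nonzero one.
\end{rmk}

\section{Discussion}

Identity \eqref{eq:anova} accounts for both scales in the separation. Variation
among the nodes of one original block contributes at most order $n$ in
expectation. Variation between the two merged blocks is fixed by the sufficient
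statistics and contributes $cn^2+o_p(n^2)$.

For given block proportions, \eqref{eq:sep} fails only when $\theta$ satisfies
a nontrivial system of linear equations, so the separation holds for almost all
parameters. The exceptions include a standard benchmark model, however, and
this matters when $k$ is chosen as the smallest value that is not rejected.
Like the original theorem, the results here concern assignments obtained by
merging blocks. They make no claim about other assignments with fewer than $k$
blocks.

\end{document}
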